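\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
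\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bla}{\bm{\lambda}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sharp First-Order Threshold for Sparse Phase Retrieval\\ from the Largest Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many noiseless Gaussian phaseless measurements a gradient-type method needs to find a $k$-sparse unit vector in $\R^n$ whose largest entry has magnitude $\mu$. Wu and Rebeschini showed that $\O(k\mu^{-2}\log n)$ are enough for one step of Hadamard Wirtinger flow (HWF) started at that entry. We determine how far this can be improved, including the constant. Let $k=n^{\kappa+o(1)}$ and $\mu^2=n^{-\tau+o(1)}\to0$, with $\tau<\min\{\kappa,1-\kappa\}$. The threshold is $r_*k\mu^{-2}\log n$ for an explicit function $r_*(\kappa,\tau)$ with two branches. Above it, two steps of a thresholded power method estimate every such signal consistently. Below it, no method making $ck\mu^2$ adaptive products with the measurement matrix and its transpose does appreciably better than returning the largest coordinate alone. This holds even with unlimited computation and $ck\mu^2\log n$ bits of arbitrary advice, and it rests on no hardness conjecture. The lower bound also covers constant $\mu$. Finally, we compute the exact threshold of one step of HWF, which has the optimal order and a strictly larger constant.
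\end{abstract}

\section{Introduction}
In sparse phase retrieval, a vector with $k$ non-zero entries out of $n$ has to be found from the magnitudes of $m$ linear measurements. The problem comes from imaging with detectors that record only intensities. For Gaussian measurements, $4k-1$ observations determine the signal \citep{LV13}, while the standard guarantees for efficient algorithms ask for order $k^2\log n$ \citep{CLM16,WZGAC18}.

\citet{WR20} observed that one large entry narrows this gap. Their algorithm, Hadamard Wirtinger flow (HWF), locates a large coordinate and starts gradient descent from a vector supported on it. Suppose that the signal has unit norm, that its largest entry has magnitude $\mu$, and that its non-zero entries have magnitude $\Omega(1/\sqrt k)$. Then, for $k\ge\log^2n$, the first gradient step reveals the support from $\O(k\mu^{-2}\log n)$ measurements. In their experiments, further iterations and restarts lower the sample requirement, and they ask whether thresholding or other step-size rules could lower it further.

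Later work has widened the scope of this guarantee. \citet{CLY23} reach the same order with a truncated power method and no condition on the smallest entry. \citet{XZW25} give bounds in terms of the whole energy profile of the signal, and \citet{XE26} optimize the statistic used to screen coordinates. To our knowledge, the order $k\mu^{-2}\log n$ has not been improved in the worst case for given $k$ and $\mu$, and no sharp constant has been established.

Evidence for hardness has mostly concerned the $k^2$ barrier. It includes lower bounds for convex relaxations \citep{LV13} and low-degree polynomials \citep{AV23}, and reductions from variants of planted clique \citep{BB20,LBP25}. The result closest to ours is that of \citet{CMW20}, who prove that Bayes approximate message passing (AMP) is optimal among first-order methods and apply this to sparse phase retrieval with a weakly informative initialization. In their setting $k$ and $m$ are proportional to $n$, the updates are Lipschitz and act entry-wise, and the number of iterations is fixed as $n\to\infty$. It does not cover $k\ll n$, an initialization with vanishing correlation, or the long runs for which HWF is used.

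\subsection{Our Contributions}
We find the exact sample threshold $m_*$, defined in \eqref{eq:mstar}, for methods that start from the largest coordinate and proceed by matrix-vector products.

First, we prove a lower bound (Theorem~\ref{thm:lower}). With $(1-\epsilon)m_*$ measurements, no method making $ck\mu^2$ steps raises the squared correlation with the signal appreciably above its starting value $\mu^2$. The loss, parametrization, step sizes, thresholding rules and restarts are arbitrary. The number of steps allowed is polynomial in $n$, and it is linear in $k$ when $\mu$ is constant. The hard signals are exactly sparse, they are measured without noise, and they satisfy the assumptions of \citet{WR20}.

Second, we show that two steps attain the threshold when $\mu\to0$ (Theorem~\ref{thm:upper}). With $(1+\epsilon)m_*$ measurements and $\O(nm)$ operations, they estimate every $k$-sparse unit signal with largest entry $\mu$ consistently. Under the condition of \citet{WR20} on the smallest entry, they recover the support exactly. In terms of worst-case sample size, two steps are therefore as good as $ck\mu^2$ steps.

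Third, we compute the exact support recovery threshold of one step of HWF on the hard signals (Lemma~\ref{lem:one}). Together these results give the precise factor by which that procedure can be improved. For $k=n^{1/2}$ and $\mu=k^{-1/4}$, for example, the factor is about $31$.

\section{Sparse Phase Retrieval}
Vectors and matrices are set in boldface, $\|\cdot\|$ is the Euclidean norm, and $\odot$ is the entry-wise product. For a subspace $V$, $P_V$ and $P_V^\perp$ are the orthogonal projections onto $V$ and $V^\perp$. The vector $\x_J$ agrees with $\x$ on the index set $J$ and is zero elsewhere. An event holds with high probability if its probability tends to one as $n\to\infty$.

The matrix $\A\in\R^{m\times n}$ has i.i.d.\ $\N(0,1)$ entries and rows $\A_j^T$. We observe $Y_j=(\A_j^T\x^*)^2$ for $j\in[m]$. The signal belongs to
\[
\mathcal X=\{\x\in\R^n:\ \|\x\|=1,\ \|\x\|_0=k,\ \|\x\|_\infty=\mu\}.
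\]
Its support is $\cS$, its smallest non-zero magnitude is $x^*_{min}$, and $\operatorname{dist}(\x,\x^*)=\min_\pm\|\x\pm\x^*\|$. Put $\sigma=\sqrt{1-\mu^2}$. We say that $\x^*\in\mathcal X$ has a \emph{flat tail} if $k-1$ of its entries have magnitude within a factor $1\pm1/n$ of $\sigma/\sqrt{k-1}$.

Throughout, $n\to\infty$ and, for fixed $\kappa,\tau,\mu_0$,
\begin{equation}\label{eq:regime}
k=n^{\kappa+o(1)},\qquad \mu^2=n^{-\tau+o(1)},\qquad \mu\le\mu_0<1,\qquad 0\le\tau<\min\{\kappa,1-\kappa\}.
\end{equation}
We write $\beta=1-\kappa$ and $K=k\mu^2$. The last condition in \eqref{eq:regime} says that $k\mu^{-2}$ is polynomially smaller than both $k^2$ and $n$. This is the range in which the bound of \citet{WR20} improves polynomially on the generic sparse bound and on dense phase retrieval.

We recall their algorithm. Let $R_i=\frac1m\sum_jY_jA_{ji}^2$, $I=\operatorname{argmax}_iR_i$ and $\bar Y=\frac1m\sum_jY_j$. HWF applies gradient descent with step size $\eta$ to
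\[
F(\x)=\frac1{4m}\sum_{j=1}^m\big((\A_j^T\x)^2-Y_j\big)^2
\]
in the variables $(\mathbf U,\mathbf V)$, where $\X=\mathbf U\odot\mathbf U-\mathbf V\odot\mathbf V$. The updates are
\begin{equation}\label{eq:hwf}
U_i^{t+1}=U_i^t\big(1-2\eta\nabla F(\X^t)_i\big),\qquad V_i^{t+1}=V_i^t\big(1+2\eta\nabla F(\X^t)_i\big).
\end{equation}
All entries start at $\alpha>0$, except for $U_I^0=(\sqrt{\bar Y/3}+\alpha^2)^{1/2}$. Thus the only non-zero entry of $\X^0$ is $X^0_I=\sqrt{\bar Y/3}$.

\section{First-Order Methods}
Once the index $I$ is known, each iteration of \eqref{eq:hwf} uses the matrix through one product with $\A$ and one with $\A^T$. The following class keeps only this feature.

\begin{definition}
A \emph{first-order method with budget $T$} is given $\Y$, an independent random seed, and an advice string of $\lfloor T\log_2n\rfloor$ bits, which may be any measurable function of $(\A,\x^*)$. It makes at most $T$ queries $\bv\mapsto\A\bv$ and at most $T$ queries $\bu\mapsto\A^T\bu$, which are answered exactly. It returns a unit vector $\hat\x$ and a set $\hat\cS$ of at most $k$ indices. Queries and outputs are arbitrary Borel functions of everything received so far, and may depend on $n,m,k,\mu$.
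\end{definition}

HWF with $\bar b$ restarts of $\bar t$ gradient steps each has budget $\bar b\bar t$, since the advice can list the $\bar b$ largest scores $R_i$. The class also contains mirror descent \citep{WR20b}, thresholded gradient and power iterations started from such coordinates, and the scalar-variance form of generalized AMP \citep{SR15}.

To state the threshold, let $a,z$ be independent standard normal variables and let $y=|\mu a+\sigma z|$. Here $a$ stands for an entry of the column of $\A$ at the largest coordinate, and $z$ for the normalized contribution of all other coordinates. Bayes' rule gives
\begin{equation}\label{eq:phi}
\varphi(a,y):=\E[z\mid a,y]=\frac{y\tanh(\mu ay/\sigma^2)-\mu a}{\sigma},\qquad\text{and we set}\quad \gamma=\gamma(\mu):=\E[\varphi(a,y)^2].
\end{equation}
With constants depending only on $\mu_0$,
\begin{equation}\label{eq:gamma}
c\mu^2\le\gamma\le C\mu^2,\qquad \gamma=(2+o(1))\mu^2\quad\text{as }\mu\to0.
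\end{equation}
Indeed, $|\varphi|\le C\mu|a|(1+y^2)$ and $\varphi/\mu\to a(z^2-1)$, which give the upper bound and the limit. The lower bound follows from Cauchy--Schwarz: $\gamma\ge\E[y^2az]^2/\E[y^4a^2]=4\mu^2\sigma^2/(3+12\mu^2)$.

Define
\begin{equation}\label{eq:mstar}
m_*=\frac{2r_*}{\gamma(\mu)}\,k\log n,\qquad
r_*=\sup_{0<s\le1}\frac{s\beta-\tau}{s(1+s)}=
\begin{cases}\big(\sqrt{\beta+\tau}-\sqrt\tau\big)^2,&\tau\le\beta/3,\\[2pt](\beta-\tau)/2,&\tau\ge\beta/3.\end{cases}
\end{equation}
The supremum is attained at $s=\min\{1,(\tau+\sqrt{\tau^2+\beta\tau})/\beta\}$, or approached as $s\downarrow0$ if $\tau=0$. When $\mu\to0$ we have $m_*\sim r_*k\mu^{-2}\log n$. When $\mu$ is constant we have $m_*\sim2k\log(n/k)/\gamma(\mu)$. Appendix~\ref{app:intuition} explains where the formula comes from.

\section{Support recovery}
We begin with what a single step achieves. Let
\[
\gamma_{H}=\frac{3\mu^2(1-\mu^2)}{2+3\mu^2}.
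\]

\begin{lemma}[One step]\label{lem:one}
Let $\x^*\in\mathcal X$ have a flat tail, and fix $r>0$.
\begin{enumerate}
\item[(i)] Let $m=(2r+o(1))k\log n/\gamma_H$ and $\alpha,\eta\in(0,\frac1{10})$. The probability that the $k$ largest coordinates of $|\X^1|$ form the set $\cS$ tends to one if $r>(1+\sqrt\kappa)^2$, and to zero if $r<(1+\sqrt\kappa)^2$.
\item[(ii)] Let $m=(2r+o(1))k\log n/\gamma$ with $r>\beta$, and let $u_j=\varphi(A_{jI},\sqrt{Y_j})$. With high probability, all but $o(k)$ of the $k-1$ largest coordinates of $|\A^T\bu|$ outside $I$ belong to $\cS$.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:one}, reduces both claims to the sparse normal means model. In that model the boundaries $\beta$ and $(1+\sqrt\kappa)^2$ are well known \citep{DJ04,GJWY12}.

A first step can do much less than recover the support and still be useful. It only has to produce a direction whose correlation with $\x^*$ is of larger order than $\mu$, because that direction can then replace the largest coordinate. Algorithm~\ref{alg} does this. It is a thresholded power method in the spirit of \citet{CLY23}, and its constant comes from the choice of threshold
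\begin{equation}\label{eq:ell}
\ell^2=2\log\min\Big\{\frac{n}{k\mu^2},\Big(\frac{n\mu^2}{k}\Big)^2\Big\},\qquad \soft(x)=\operatorname{sign}(x)(|x|-\ell)_+.
\end{equation}

\begin{algorithm}[h]
\caption{Two steps from the largest coordinate}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\A$, $\Y$, $k$, $\mu$, and $\epsilon\in(0,1)$
\STATE Take disjoint batches $(\A^{(i)},\Y^{(i)})$ of sizes $m_0=m_2=\lfloor\epsilon m_*/4\rfloor$ and $m_1=\lfloor(1+\epsilon/2)m_*\rfloor$
\STATE Compute $I=\operatorname{argmax}_iR_i$ on batch $0$, and let $\ba$ be column $I$ of $\A^{(1)}$
\STATE Set $\bu=(\Y^{(1)}-\mathbf 1)\odot\ba$ and $\Z=(\A^{(1)})^T\bu/\|\bu\|$, then set $Z_I=0$
\STATE Set $\bv=\soft(\Z)/\|\soft(\Z)\|$ (any unit vector if $\soft(\Z)=\mathbf 0$)
\STATE Set $\W=m_2^{-1}(\A^{(2)})^T\big((\Y^{(2)}-\mathbf 1)\odot\A^{(2)}\bv\big)$
\STATE \textbf{Return:} the set $\hat\cS$ of the $k$ largest coordinates of $|\W|$, and $\hat\x=\W_{\hat\cS}/\|\W_{\hat\cS}\|$
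\end{algorithmic}
\end{algorithm}

With $I$ counted as advice, this is a first-order method with budget $2$. It uses $\O(nm)$ operations, including the computation of $I$.

\begin{lemma}[Amplification]\label{lem:amp}
Let $\mu\to0$. For any sequence of signals $\x^*\in\mathcal X$, the vector $\bv$ in Algorithm~\ref{alg} satisfies $\ip{\bv}{\x^*}^2/\mu^2\to\infty$ in probability.
\end{lemma}

The proof is in Appendix~\ref{app:amp}. We will use the following standard fact several times. Let $X_1,\dots,X_N$ be i.i.d., with each moment bounded uniformly in $n$, and let $N\ge n^c$. Truncation at $N^{1/4}$ and Bernstein's inequality give
\begin{equation}\label{eq:conc}
\P\bigg[\Big|\frac1N\sum_{j=1}^NX_j-\E X_1\Big|>C\sqrt{\frac{\log n}N}\bigg]=\O(n^{-2}).
\end{equation}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:regime} and $\mu\to0$. Fix $\epsilon\in(0,1)$ and let $m\ge(1+\epsilon)m_*$. For any sequence of signals $\x^*\in\mathcal X$, Algorithm~\ref{alg} satisfies $\operatorname{dist}(\hat\x,\x^*)\to0$ in probability. If moreover $x^*_{min}=\Omega(1/\sqrt k)$, then $\hat\cS=\cS$ with high probability.
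\end{theorem}
\begin{proof}
Let $\rho=\ip{\bv}{\x^*}$. Batch $2$ is independent of $\bv$, and $\E[\W\mid\bv]=2\rho\x^*$. By \eqref{eq:conc} and a union bound, with high probability
\begin{equation}\label{eq:second}
\Delta:=\Big\|\frac{\W}{2\rho}-\x^*\Big\|_\infty\le C\sqrt{\frac{\log n}{m_2\rho^2}}.
\end{equation}
Lemma~\ref{lem:amp} then gives $\sqrt k\Delta\to0$ in probability. If $i\in\cS\setminus\hat\cS$, some $j\in\hat\cS\setminus\cS$ has $|W_j|\ge|W_i|$, and therefore $|x_i^*|\le2\Delta$. This proves the claim on the support. It also gives $\|\W_{\hat\cS}/(2\rho)-\x^*\|\le2\Delta\sqrt{2k}$, which proves the claim on $\hat\x$.
\end{proof}

Once the support is known, $\O(k)=o(m_*)$ further measurements give linear convergence to $\pm\x^*$ \citep{CC15}. Table~\ref{tab} compares the constants in Lemma~\ref{lem:one}(i) and Theorem~\ref{thm:upper}.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
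\toprule
$\kappa$&$\tau$&One step of HWF: $\frac43(1+\sqrt\kappa)^2$&Optimal: $r_*$&Ratio\\
\midrule
$1/4$&$0$&$3$&$0.750$&$4$\\
$1/4$&$1/8$&$3$&$0.339$&$8.9$\\
$1/2$&$0$&$3.886$&$0.500$&$7.8$\\
$1/2$&$1/4$&$3.886$&$0.125$&$31.1$\\
\bottomrule
\end{tabular}
\caption{Thresholds for exact support recovery of signals with a flat tail, in units of $k\mu^{-2}\log n$, when $\mu\to0$. The entries are values of the formulas.}\label{tab}
\end{table}

\section{Limits of parameter estimation}
We now show that more steps do not lower the threshold. Put $k_0=k-1$ and $\varsigma=n^{-5}$. Let $\cS_0$ be a uniformly random subset of $\{2,\dots,n\}$ of size $k_0$, and identify $\R^{n-1}$ with the vectors indexed by $\{2,\dots,n\}$. Let $E$ be the space of vectors supported on $\cS_0$ whose entries sum to zero. Draw $\bom$ uniformly from the unit sphere of $E$, and set
\begin{equation}\label{eq:prior}
\bar\bth=\mathbf 1_{\cS_0}/\sqrt{k_0},\qquad \bth=\sqrt{1-\varsigma^2}\,\bar\bth+\varsigma\bom,\qquad \x^*=(\mu,\sigma\bth).
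\end{equation}
For large $n$, this signal is non-negative, lies in $\mathcal X$ and has a flat tail. The perturbation $\varsigma\bom$ is necessary. Without it the prior would be finitely supported, and one exact measurement would identify the signal.

Write $\A=[\ba\ \B]$, where $\ba$ is the first column. A \emph{$T$-round strategy} is a deterministic Borel rule that is given $(\ba,\Y)$. In round $t$ it chooses $\bv_t\in\R^{n-1}$ and receives $\B\bv_t$, then chooses $\bu_t\in\R^m$ and receives $\B^T\bu_t$. The sequences $(\bv_t)$ and $(\bu_t)$ must each be orthonormal. We write $V_t$ and $U_t$ for the spans of their first $t$ elements.

\begin{lemma}[The queries miss the tail]\label{lem:key}
Fix $\epsilon\in(0,1)$ and let $m=\lfloor(1-\epsilon)m_*\rfloor$. For every sufficiently small constant $\delta_1>0$ there is $c_1>0$ such that, for all large $n$, every strategy with $T\le c_1K$ rounds satisfies
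\[
\P\big[\|P_{V_T}\bth\|^2>\delta_1\mu^2\big]\le n^{-c_1K}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. It starts from the Gaussian conditioning used in the analysis of AMP \citep{B14} and in query lower bounds for PCA \citep{SER18}. As in the latter work, we bound a likelihood ratio on the event that earlier queries had small overlap with the signal. To prevent errors from accumulating over the rounds, we fix one scalar per query in advance, at a total cost of $n^{\O(T)}$. We can then compare the process with a model in which the support and the missing signs are observed through two independent Gaussian channels.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime}, fix $\epsilon,\delta\in(0,1)$, and draw $\x^*$ from \eqref{eq:prior}. There is a constant $c=c(\kappa,\tau,\mu_0,\epsilon,\delta)>0$ such that the following holds for all large $n$. If $m\le(1-\epsilon)m_*$, then every first-order method with budget $T\le ck\mu^2$ satisfies
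\[
\ip{\hat\x}{\x^*}^2\le(1+\delta)\mu^2\qquad\text{and}\qquad|\hat\cS\cap\cS|\le\delta\mu k
\]
with probability at least $1-n^{-ck\mu^2}$.
\end{theorem}
\begin{proof}
A method may ignore rows, so we can take $m=\lfloor(1-\epsilon)m_*\rfloor$. Choose $\delta_1\le\delta^2/16$ small enough for Lemma~\ref{lem:key}, and put $\psi=\delta_1\mu^2$ and $c=c_1/4$.

Fix the seed and replace the advice by a fixed string. A strategy with $2T+2\le c_1K$ rounds can simulate the resulting method. It spends one round on each query, orthogonalizes the query against the earlier ones, and uses arbitrary admissible vectors where no new query is needed. In the last two rounds it adds $\hat\x_{-1}=(\hat x_2,\dots,\hat x_n)$ and $\mathbf 1_{\hat\cS\setminus\{1\}}$ to the span $V$ of the vectors $\bv_t$.

There are at most $n^T$ advice strings. By Lemma~\ref{lem:key}, $\|P_V\bth\|^2\le\psi$ holds for all of them at once, except with probability $n^{T-c_1K}\le n^{-cK}$. On this event,
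\[
|\ip{\hat\x}{\x^*}|\le\mu|\hat x_1|+\sqrt\psi\,\|\hat\x_{-1}\|\le\sqrt{\mu^2+\psi},\qquad
\frac{|\hat\cS\cap\cS|-1}{2\sqrt k}\le\ip{\mathbf 1_{\hat\cS\setminus\{1\}}}{\bth}\le\sqrt{k\psi}.
\]
Both claims follow, since $\mu k\to\infty$.
\end{proof}

When $\mu\to0$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that $m_*$ is the worst-case threshold over $\mathcal X$ for every budget $2\le T=o(k\mu^2)$. Across it, the achievable squared correlation jumps from $(1+o(1))\mu^2$ to $1-o(1)$. When $\mu$ is constant we have $r_*=\beta$, and Lemma~\ref{lem:one}(ii) shows that the constant in Theorem~\ref{thm:lower} is optimal for signals with a flat tail.

\begin{remark}[The order of the budget is optimal]
Let $\mu\to0$ and $x^*_{min}=\Omega(1/\sqrt k)$, and fix a large constant $L$. With $\O(LK\log n)$ bits, the advice can describe the $\lceil LK\rceil$ largest entries of $\x^*$ to precision $1/n$. This gives a unit vector $\bv$, independent of $\A$, with $\ip{\bv}{\x^*}^2\ge L\mu^2/2$. By \eqref{eq:second}, one step then recovers the support from $\O(m_*/L)$ measurements. So Theorem~\ref{thm:lower} is false if $c$ is replaced by a large constant.
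\end{remark}

\section{Conclusion}
The order $k\mu^{-2}\log n$ that \citet{WR20} obtained with one gradient step cannot be improved by any first-order method with budget $ck\mu^2$. Step-size schedules, thresholding, restarts and message passing can change only the constant. When $\mu\to0$ the best constant is $r_*$, and two steps attain it.

The lower bound concerns access to the matrix, and it is not a statement about all polynomial-time algorithms. It also does not cover initializations that pass on more than $ck\mu^2\log_2n$ bits about $\A$, such as the list of the $k$ largest scores $R_i$ used by \citet{WZGAC18}. We do not know whether $m_*$ remains the threshold for such methods. For constant $\mu$ we have matched the lower bound only for flat tails, and a matching bound over all of $\mathcal X$ may follow from the state evolution of \citet{T24}.

\clearpage
\appendix
\section{Understanding the Threshold}\label{app:intuition}
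We start with an exact identity. Fix an index $I$, with $x_I^*\ge0$ after a global sign change. Let $\ba$ be column $I$ of $\A$, let $\B$ consist of the other columns, and let $\bth$ be the rest of $\x^*$ scaled to unit norm. Then $\z=\B\bth$ is standard Gaussian, $\Y$ is a function of $(\ba,\z)$, and $\B(\I-\bth\bth^T)$ is independent of $(\ba,\z)$. For any non-zero $\bu=\bu(\ba,\Y)$ we may therefore write
\begin{equation}\label{eq:channel}
\frac{\B^T\bu}{\|\bu\|}=\big(\lambda-\ip{\bth}{\G}\big)\bth+\G,\qquad\lambda=\frac{\ip{\bu}{\z}}{\|\bu\|},
\end{equation}
where $\G\sim\N(0,\I_{n-1})$ is independent of $(\ba,\z)$.

The rest of this section is heuristic and is not used in the proofs. It is the state evolution of AMP, read at the level of exponents. The best choice in \eqref{eq:channel} is $\bu=\E[\z\mid\ba,\Y]$, which gives $\lambda^2\approx\gamma m=:2rk\log n$. For a flat tail, the posterior mean of $\bth$ then has squared norm
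\[
\psi\approx n^{-\max_{0\le s\le1}\{s\beta-s(1+s)r\}}.
\]
Multiplying this estimate by $\B$ is like raising $\mu^2$ to $\mu^2+\psi$. If $\psi\ll\mu^2$, the next step sees the same signal strength as the first, and the iteration stalls. If $\psi\gg\mu^2$, the next step has $\lambda^2\gg k\log n$ and finds the support. Setting $\psi=\mu^2$ gives \eqref{eq:mstar}.

\section{Proof of Lemma \ref{lem:one}}\label{app:one}
We have $\E R_i=1+2(x_i^*)^2$. Whenever the scores are computed from $\Omega(k\mu^{-2}\log n)$ rows, \eqref{eq:conc} gives $\max_i|R_i-\E R_i|=\O(\mu/\sqrt k)=o(\mu^2)$ with high probability. Hence
\begin{equation}\label{eq:anchor}
|x_I^*|=(1-o(1))\mu\quad\text{with high probability.}
\end{equation}
For a flat tail this forces $I$ to be the largest coordinate. We may therefore treat $I$ as that fixed index and use \eqref{eq:channel}. Denote the vector in \eqref{eq:channel} by $\Z$.

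Suppose that $\lambda>0$ and $\lambda^2=(2r+o(1))k\log n$ with high probability. Off the support, $Z_i=G_i$. Uniformly over $i\in\cS\setminus\{I\}$,
\[
\operatorname{sign}(\theta_i)Z_i=(\sqrt r+o(1))\sqrt{2\log n}+G_i',\qquad G_i'=\operatorname{sign}(\theta_i)G_i.
\]
With high probability, $\max_{i\notin\cS}|G_i|=(1+o(1))\sqrt{2\log n}$, and the following statements hold.
\begin{itemize}
\item[(a)] If $\sqrt r>1+\sqrt\kappa$, every support coordinate of $|\Z|$ exceeds every other coordinate. This is because $\min_iG'_i\ge-(\sqrt\kappa+o(1))\sqrt{2\log n}$.
\item[(b)] If $\sqrt r<1+\sqrt\kappa$, some support coordinate is smaller than some other coordinate. To see this, pick $t\in[0,\sqrt\kappa)$ with $|\sqrt r-t|<1$. The number of $G'_i$ within distance one of $-t\sqrt{2\log n}$ is binomial with mean $n^{\kappa-t^2+o(1)}\to\infty$.
\item[(c)] If $r>\beta$, all but $o(k)$ of the $k-1$ largest coordinates of $|\Z|$ lie in $\cS$. To see this, pick $t\in(\sqrt\beta,\sqrt r)$. By Markov's inequality, only $o(k)$ support coordinates fall below $t\sqrt{2\log n}$, and only $o(k)$ other coordinates exceed it.
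\end{itemize}

\textbf{Proof of the first claim.}
We have $\nabla F(\X^0)=-m^{-1}\sqrt{\bar Y/3}\,\A^T\bu$ with $u_j=(Y_j-\bar Ya_j^2/3)a_j$. The moments we need are
\[
\E[Yaz]=2\mu\sigma,\quad\E[a^3z]=0,\quad\E[Y^2a^2]=\E[Ya^4]=3+12\mu^2,\quad\E[a^6]=15.
\]
By \eqref{eq:conc}, $\ip{\bu}{\z}/m=(2+o(1))\mu\sigma$ and $\|\bu\|^2/m=\frac83+4\mu^2+o(1)$. Thus $\lambda^2=(1+o(1))\gamma_Hm$.

For $i\ne I$, \eqref{eq:hwf} gives $X_i^1=-8\alpha^2\eta\nabla F(\X^0)_i$. These entries are a common multiple of the $Z_i$, and they are uniformly $o(1)$. Also $\nabla F(\X^0)_I=-2\mu^2/\sqrt3+o(1)$, so $X_I^1\ge1/\sqrt3-o(1)$. HWF therefore selects $I$ and the $k-1$ largest coordinates of $|\Z|$. Now apply (a) and (b).

\textbf{Proof of the second claim.}
The variable $\varphi/\mu$ has bounded moments and $\E[\varphi z]=\E[\varphi^2]=\gamma$. By \eqref{eq:gamma} and \eqref{eq:conc}, both $\ip{\bu}{\z}$ and $\|\bu\|^2$ equal $(1+o(1))\gamma m$. So does $\lambda^2$, and (c) applies. \hfill$\square$

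\section{Proof of Lemma \ref{lem:amp}}\label{app:amp}
Condition on batch $0$, for which \eqref{eq:anchor} holds, and apply \eqref{eq:channel} to batch $1$. We have $\E[(Y-1)az]=(2+o(1))\mu$ and $\E[(Y-1)^2a^2]=2+o(1)$. By \eqref{eq:conc}, with high probability $\lambda>0$ and
\[
\lambda^2=(2+o(1))\mu^2m_1=(2+\epsilon+o(1))r_*k\log n.
\]
Condition also on $(\ba,\z)$. Put $\lambda_0=\lambda-\log n$ and $\Z^0=\lambda_0\bth+\G$. With high probability, $\Z=\Z^0+t\bth$ for some $t\in[0,2\log n]$. Since $\soft$ is non-decreasing and $1$-Lipschitz,
\begin{equation}\label{eq:mono}
\ip{\soft(\Z)}{\bth}\ge\ip{\soft(\Z^0)}{\bth},\qquad\|\soft(\Z)\|\le\|\soft(\Z^0)\|+2\log n.
\end{equation}

\textbf{Scalar estimates.}
For $w\ge0$ and $G\sim\N(0,1)$, let $f(w)=\E[\soft(w+G)]$ and $q(w)=\E[\soft(w+G)^2]$. Then $f(0)=0$, and $f'(w)=\P[|w+G|>\ell]$ is increasing. So $f$ is convex and $f(w)/w$ is non-decreasing. Moreover,
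\begin{equation}\label{eq:fq}
f(w)\ge w-\ell,\qquad q(w)\le q(0)+wf(w),\qquad q(0)\le f'(0)\le2e^{-\ell^2/2}.
\end{equation}
The second inequality follows from $q'=2f$ and convexity. The bound $q(0)\le f'(0)$ is the Gaussian Poincar\'e inequality.

Let $w_i=\lambda_0|\theta_i|$ and $D=\sum_iw_if(w_i)$. The variable $\lambda_0\ip{\soft(\Z^0)}{\bth}$ has mean $D$. Its variance is at most $\sum_iw_i^2\min\{1,q(w_i)\}$. If $w\le2\ell$, then \eqref{eq:fq} and $wf'(0)\le f(w)$ give $w^2q(w)\le(1+4\ell^2)wf(w)$. If $w>2\ell$, then $w^2\le2wf(w)$. The variance is therefore at most $(2+4\ell^2)D$.

Further, $\E\|\soft(\Z^0)\|^2\le nq(0)+D$, and $\|\soft(\Z^0)\|$ has variance at most one. Provided that $D/\log^2n\to\infty$, Chebyshev's inequality and \eqref{eq:mono} give, with high probability,
\begin{equation}\label{eq:overlap}
\ip{\bv}{\bth}^2\ge\frac{D^2}{16\lambda_0^2\,(nq(0)+D)}.
\end{equation}

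Set $\bar w^2=(2+\epsilon/2)r_*\log n$ and $p=f(\bar w)/\bar w$. At most $k$ of the $w_i$ are non-zero, so
\[
D\ge p\sum_{i:\,w_i\ge\bar w}w_i^2\ge p(\lambda_0^2-k\bar w^2)\ge cp\lambda_0^2.
\]
The right-hand side of \eqref{eq:overlap} is thus at least a constant times
\begin{equation}\label{eq:min}
\min\Big\{p,\ \frac kn\,p^2e^{\ell^2/2}\Big\}.
\end{equation}
It remains to show that \eqref{eq:min} is of larger order than $\mu^2$. This also gives $D\ge K$ for large $n$, which verifies the proviso.

\textbf{The case $\tau=0$.}
Here $r_*=\beta$, and $e^{\ell^2/2}=n/(k\mu^2)$ for large $n$. Hence $\ell/\bar w\to(1+\epsilon/4)^{-1/2}$, and $p\ge1-\ell/\bar w$ is bounded away from zero. So is \eqref{eq:min}, while $\mu\to0$.

\textbf{The case $\tau>0$.}
Here $\ell^2=(2h+o(1))\log n$ with $h=\min\{\beta+\tau,2(\beta-\tau)\}$. Let $d_*=\sqrt h-\sqrt{r_*}$. It equals $\sqrt\tau$ if $\tau\le\beta/3$, and $\sqrt{(\beta-\tau)/2}$ otherwise. In both cases
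\[
0<d_*^2\le\tau,\qquad 2d_*^2+\beta-h=\tau.
\]
Let $d=(\sqrt h-\sqrt{(1+\epsilon/4)r_*})_+$, so that $d<d_*$. Since $f(\bar w)\ge f'(\bar w-1)\ge\P[G>\ell-\bar w+1]$, we have $p\ge n^{-d^2-o(1)}$. So \eqref{eq:min} is at least $n^{-\max\{d^2,\,2d^2+\beta-h\}-o(1)}$, and this maximum is strictly smaller than $\tau$.

Finally, $v_I=0$ gives $\ip{\bv}{\x^*}^2=(1-o(1))\ip{\bv}{\bth}^2$. \hfill$\square$

\section{Proof of Lemma \ref{lem:key}}\label{app:key}
Set
\[
\psi=\delta_1\mu^2,\qquad r=(1-\epsilon/2)r_*,\qquad\Phi=2rk_0\log n.
\]
We take $\delta_1\le1/2$, $c_1\le1/5$ and $T\ge1$. For large $n$, \eqref{eq:regime} and \eqref{eq:gamma} give $T\le m\le n$, $\Phi\le n$ and $\psi\ge1/n$. All bounds below are uniform over strategies.

\subsection{Adding a vanishing amount of noise}
For $0\le\nu\le n^{-5}$, let $\P_\nu$ be the model in which
\[
\bth=\sqrt{1-\varsigma^2-\nu^2}\,\bar\bth+\varsigma\bom,\qquad\z=\B\bth+\nu\bm\xi,\qquad Y_j=(\mu a_j+\sigma z_j)^2,
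\]
with an independent $\bm\xi\sim\N(0,\I_m)$. The model of the lemma is $\P_0$. Since $\|\bth\|^2+\nu^2=1$, the vector $\z$ is standard Gaussian and independent of $(\cS_0,\bom,\ba)$. Also $\|\bth-\bar\bth\|\le2n^{-5}$.

It suffices to prove the bound under $\P_\nu$, uniformly over $\nu\in(0,n^{-5}]$. To see this, fix $n$, a strategy and $\iota>0$. Each query is a Borel function of a finite-dimensional history. By the theorems of Lusin and Tietze, there are continuous functions that agree with all these query functions along the realized history, on an event of $\P_0$-probability at least $1-\iota$. Define a new strategy by applying these continuous functions followed by Gram--Schmidt orthonormalization, with a Borel default in degenerate cases.

Realize all the models with the same $(\cS_0,\bom,\ba,\B,\bm\xi)$. On the event above, the two strategies coincide at $\nu=0$ and no degeneracy occurs. By induction over the queries, those of the new strategy converge to those of the original one as $\nu\downarrow0$. Fatou's lemma gives
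\[
\P_0\big[\|P_{V_T}\bth\|^2>\psi\big]\le\iota+\liminf_{\nu\downarrow0}\P_\nu\big[\|P_{V_T^{\mathrm{new}}}\bth\|^2>\psi\big],
\]
and $\iota$ is arbitrary. From now on, $\nu>0$.

\subsection{The likelihood of the responses}
Let $\P_\varnothing$ be the law under which $(\cS_0,\bom)$, $\ba$, $\z$ and $\B$ are independent, with the same marginals as under $\P_\nu$. The vector $\Y$ remains the same function of $(\ba,\z)$. Write $\phi_s$ for the density of $\N(0,s^2\I)$. When its argument is a projection, the density is taken on the corresponding subspace. Then
\[
\frac{d\P_\nu}{d\P_\varnothing}=\frac{\phi_\nu(\z-\B\bth)}{\phi_1(\z)}.
\]
Let $\mathcal F_i$ be generated by $(\cS_0,\bom,\ba,\z)$ and the first $i$ responses, for $0\le i\le2T$. For $\bb\in\R^T$ with $\|\bb\|<1$, define
\[
s_t(\bb)^2=1-\sum_{j\le t}b_j^2,\qquad\br_t(\bb)=\z-\sum_{j\le t}b_j\B\bv_j,\qquad\hat\lambda_t(\bb)=\frac{\ip{\bu_t}{\br_t(\bb)}}{s_t(\bb)^2}.
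\]
We also define
\[
b_t^*=\ip{\bv_t}{\bth},\qquad\lambda_t^*=\hat\lambda_t(\bb^*),\qquad e_t=\ip{\bu_t}{\z-\B\bth}.
\]
Note that $s_t(\bb^*)^2=\nu^2+\|P_{V_t}^\perp\bth\|^2$ and $\z-\B\bth=\br_t(\bb^*)-\B P_{V_t}^\perp\bth$.

Suppose that the first $i$ responses answer $\bv_1,\dots,\bv_t$ and $\bu_1,\dots,\bu_{t'}$. Under $\P_\varnothing$ and given $\mathcal F_i$, the block $P_{U_{t'}}^\perp\B P_{V_t}^\perp$ is a standard Gaussian map from $V_t^\perp$ to $U_{t'}^\perp$. This follows by induction, since each query reveals one row or column of the current block, in a basis determined by the past. Integrating over this block, the likelihood ratio on $\mathcal F_i$ is
\[
L_i=\prod_{j\le t'}\phi_\nu(e_j)\cdot\frac{\phi_{s_t(\bb^*)}\big(P_{U_{t'}}^\perp\br_t(\bb^*)\big)}{\phi_1(\z)}.
\]

For free parameters $(\bla,\bb,\bm\vartheta)$, associate with the responses to $\bv_t$ and $\bu_t$ the respective factors
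\begin{align*}
\Gamma_t(\bb)&=\frac{\phi_{s_t(\bb)}\big(P_{U_{t-1}}^\perp\br_t(\bb)\big)}{\phi_{s_{t-1}(\bb)}\big(P_{U_{t-1}}^\perp\br_{t-1}(\bb)\big)},\\
\Gamma'_t(\lambda_t,\bm\vartheta)&=\exp\Big(\lambda_t\ip{\B^T\bu_t}{P_{V_t}^\perp\bm\vartheta}-\tfrac12\lambda_t^2\|P_{V_t}^\perp\bm\vartheta\|^2\Big).
\end{align*}
Let $\Lambda_i(\bla,\bb,\bm\vartheta)$ be the product of the factors of the first $i$ responses.

The response to $\bv_t$ multiplies the likelihood ratio by exactly $\Gamma_t(\bb^*)$. With $s_t=s_t(\bb^*)$, the response to $\bu_t$ multiplies it by
\begin{equation}\label{eq:left}
\frac{\phi_\nu(e_t)}{\phi_{s_t}(\lambda_t^*s_t^2)}=\sqrt{2\pi}\,s_t\,\phi_\nu(e_t)\exp\big(\tfrac12(\lambda_t^*s_t)^2\big).
\end{equation}
Since $\ip{\B^T\bu_t}{P_{V_t}^\perp\bth}=\lambda_t^*s_t^2-e_t$, we have
\[
\log\Gamma'_t(\lambda_t^*,\bth)=\tfrac12(\lambda_t^*s_t)^2-\lambda_t^*e_t+\tfrac12(\lambda_t^*\nu)^2.
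\]
Writing $\be=(e_1,\dots,e_{t'})$, we conclude that
\begin{equation}\label{eq:dom}
L_i\le3^T\,\phi_\nu(\be)\,\exp\Big(\sum_{j\le t'}\lambda_j^*e_j\Big)\,\Lambda_i(\bla^*,\bb^*,\bth).
\end{equation}

\subsection{A decoupled model}
Call a deterministic pair $(\bla,\bb)\in\R^T\times\R^T$ \emph{admissible} if $\|\bla\|^2\le\Phi$ and $\|\bb\|^2\le\psi$. For such a pair, write $s_t=s_t(\bb)$ and define a law $\Q=\Q_{\bla,\bb}$ as follows. Draw $\cS_0$ as before. Independently, draw standard Gaussian vectors $\ba,\bm\xi',\bh_1,\dots,\bh_T\in\R^m$ and $\bg_1',\dots,\bg_T'\in\R^{n-1}$. Set
\[
\bg_t=\lambda_t\bar\bth+\bg_t',\qquad\z=\sum_{t\le T}b_t\bh_t+s_T\bm\xi',\qquad Y_j=(\mu a_j+\sigma z_j)^2.
\]
Run the strategy on $(\ba,\Y)$ with the following responses, for which we keep the symbols $\B\bv_t$ and $\B^T\bu_t$:
\[
\B\bv_t:=\sum_{j<t}\ip{\B^T\bu_j}{\bv_t}\bu_j+P_{U_{t-1}}^\perp\bh_t,\qquad
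\B^T\bu_t:=\sum_{j\le t}\ip{\B\bv_j}{\bu_t}\bv_j+P_{V_t}^\perp\bg_t.
\]
The two sums are the components that, for an actual matrix, are fixed by the earlier responses.

We claim that the $\Q$-law of $(\cS_0,\ba,\z)$ and the first $i$ responses has density
\begin{equation}\label{eq:Qdensity}
\Lambda_i(\bla,\bb,\bar\bth)
\end{equation}
with respect to their $\P_\varnothing$-law. The triple $(\cS_0,\ba,\z)$ has the same law in both models. Given the past, the new part of the response to $\bu_t$ is a standard Gaussian vector on $V_t^\perp$ shifted by $\lambda_tP_{V_t}^\perp\bar\bth$. This gives the factor $\Gamma_t'(\lambda_t,\bar\bth)$.

For the response to $\bv_t$, put $\bff_t=(\z-\sum_{j\le t}b_j\bh_j)/s_t^2$. Given $\cS_0$, $\ba$, $\z$, all the $\bg_j$, and $\bh_1,\dots,\bh_{t-1}$,
\begin{equation}\label{eq:bridge}
\bh_t\sim\N\big(b_t\bff_{t-1},\,(s_t/s_{t-1})^2\,\I_m\big).
\end{equation}
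Since $\B\bv_j-\bh_j\in U_{j-1}$, we have $P_{U_{t-1}}^\perp\bff_{t-1}=P_{U_{t-1}}^\perp\br_{t-1}(\bb)/s_{t-1}^2$. By Bayes' rule, the projection of \eqref{eq:bridge} onto $U_{t-1}^\perp$ has density $\Gamma_t(\bb)$ with respect to the standard Gaussian law. This proves \eqref{eq:Qdensity}.

\begin{lemma}\label{lem:Q}
If $\delta_1$ is small enough, there is $c_2>0$, not depending on $c_1$, such that for large $n$ and every admissible pair,
\[
\Q\big[\|P_{V_T}\bar\bth\|^2>\psi/2\big]\le5^Tn^{-c_2K},\qquad
\Q\Big[\sum_{t\le T}\hat\lambda_t(\bb)^2>\Phi-1\Big]\le5^Tn^{-c_2K}.
\]
\end{lemma}

Under $\Q$, all queries are functions of $\mathcal H=(\ba,\Y,(\bg_t)_t,(\bh_t)_t)$. We will use the fact that a $T$-dimensional subspace $V$ contains at most $5^T$ unit vectors $\bv$, forming a $1/2$-net of its sphere, such that $\|P_V\x\|\le2\max_{\bv}\ip{\bv}{\x}$ for all $\x$.

\medskip
\textbf{Proof of the first claim.}
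Let $\tilde\Q$ be defined like $\Q$, except that $\bm\chi=\mathbf 1_{\cS_0}$ has i.i.d.\ Bernoulli entries with mean $\bar p=k_0/(n-1)$. We keep $\bar\bth=\bm\chi/\sqrt{k_0}$. Then $\Q=\tilde\Q[\,\cdot\mid|\cS_0|=k_0]$. Since $k_0$ is a mode of the binomial law of $|\cS_0|$, we have $\Q\le n\tilde\Q$. We now work under $\tilde\Q$.

Given $\mathcal H$, the $\chi_i$ are independent with means
\[
p_i=\frac{\bar p\,l_i}{1-\bar p+\bar p\,l_i},\qquad l_i=\exp\Big(\frac1{\sqrt{k_0}}\sum_t\lambda_tg_{t,i}-\frac{\|\bla\|^2}{2k_0}\Big).
\]
The $p_i$ are themselves independent. For $s\in(0,1]$ we have $p_i\le\min\{1,2\bar p\,l_i\}\le(2\bar p\,l_i)^s$. Hence
\[
\E[p_i^2]=\bar p\,\E[p_i\mid\chi_i=1]\le\bar p\,(2\bar p)^s\exp\Big(\frac{s(1+s)\|\bla\|^2}{2k_0}\Big)\le\bar p\,n^{-s\beta+s(1+s)r+o(1)}.
\]
Because $r<r_*$, \eqref{eq:mstar} provides an $s$ with $s\beta-s(1+s)r>\tau$. So there is a constant $\zeta>0$ such that $\sum_i\E[p_i^2]\le Kn^{-3\zeta}$ for large $n$.

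Let $D=\sum_i\min\{1,n^{2\zeta}p_i^2\}$ and $x=\sqrt{\psi k_0}/5$. Then $\E D\le Kn^{-\zeta}$, and $x^2$ is of order $K$. The Chernoff bound for independent variables in $[0,1]$ gives
\[
\tilde\Q[D>x^2]\le(e\,\E D/x^2)^{x^2}\le n^{-\zeta x^2/2}.
\]
Condition on $\mathcal H$ and suppose that $D\le x^2$. Then $H=\{i:p_i>n^{-\zeta}\}$ has at most $x^2$ elements, and $\|\bp\|\le x$. From $\bm\chi=\bm\chi_H+\bp_{H^c}+(\bm\chi-\bp)_{H^c}$ we get
\[
\|P_{V_T}\bm\chi\|\le2x+\|P_{V_T}(\bm\chi-\bp)_{H^c}\|.
\]
The Kearns--Saul inequality \citep{KS98,BK13} states that a Bernoulli variable $\chi$ with mean $p\in(0,1/2)$ satisfies
\[
\log\E\, e^{t(\chi-p)}\le\frac{(1-2p)\,t^2}{4\log((1-p)/p)}\qquad\text{for all }t\in\R.
\]
For $p\le n^{-\zeta}$ and large $n$, the right-hand side is at most $t^2/(2\zeta\log n)$. For a fixed unit vector $\bv$, the conditional probability that $\ip{\bv}{(\bm\chi-\bp)_{H^c}}>x/2$ is therefore at most $n^{-\zeta x^2/8}$.

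A union bound over the net shows that $\|P_{V_T}\bar\bth\|^2\le9x^2/k_0<\psi/2$, except with $\Q$-probability at most $n(1+5^T)n^{-\zeta x^2/8}$. The claim follows because $K\to\infty$.

\medskip
\textbf{Proof of the second claim.}
In this part, $c$ and $C$ depend only on $\mu_0$. By \eqref{eq:bridge}, the vectors $\bw_t=(s_{t-1}/s_t)(\bh_t-b_t\bff_{t-1})$ are i.i.d.\ standard Gaussian, and each is independent of the variables conditioned on in \eqref{eq:bridge}. Substitution gives
\[
\bff_0=\z,\qquad\bff_t=\bff_{t-1}-d_t\bw_t,\qquad d_t=\frac{b_t}{s_ts_{t-1}},\qquad\sum_td_t^2=\frac1{s_T^2}-1\le2\psi.
\]
Since $\bu_t\perp U_{t-1}$, we have $\hat\lambda_t(\bb)=\ip{\bu_t}{\bff_t}$. Therefore
\[
\hat\lambda_t(\bb)=\ip{\bu_t}{\z}+\ip{\bu_t}{\bff_T-\z}+\Delta_t,\qquad\Delta_t=\sum_{j>t}d_j\ip{\bu_t}{\bw_j}.
\]
The orthonormal vectors $\bu_1,\dots,\bu_{j-1}$ are determined before $\bw_j$ is drawn. So the variables $\ip{\bu_t}{\bw_j}$, $t<j$, are i.i.d.\ standard normal. Each of the vectors $(\Delta_t)_t$ and $\bff_T-\z$ thus has at most $m$ coordinates, which are independent centered Gaussians of variance at most $2\psi$. Except with probability $2e^{-m/2}$,
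\begin{equation}\label{eq:lam}
\Big(\sum_t\hat\lambda_t(\bb)^2\Big)^{1/2}\le\|P_{U_T}\z\|+4\sqrt{2\psi m}.
\end{equation}

Let $y_j=\sqrt{Y_j}$ and $q_j=\sum_tb_th_{t,j}$, so that $q_j\sim\N(0,\|\bb\|^2)$. Given $\mathcal H$, the $z_j$ are independent, and $z_j$ takes the two values $(\pm y_j-\mu a_j)/\sigma$. Its conditional mean is
\[
\tilde z_j=\frac1\sigma\Big(y_j\tanh\Big(\frac{y_j(\mu a_j+\sigma q_j)}{\sigma^2s_T^2}\Big)-\mu a_j\Big).
\]
As $\tanh$ is $1$-Lipschitz, comparison with \eqref{eq:phi} gives $|\tilde z_j-\varphi(a_j,y_j)|\le Cy_j^2(\psi|a_j|+|q_j|)$. It follows that $(\E\tilde z_j^2)^{1/2}\le\sqrt\gamma+C\sqrt\psi$. For $J=\{j:y_j^2>1/\psi\}$ we also have
\[
\E\big[(z_j-\tilde z_j)^2\mathbf 1\{j\in J\}\big]\le\psi\,\E\big[(z_j-\tilde z_j)^2y_j^2\big]\le C\psi.
\]
The triples $(z_j,\tilde z_j,y_j)$ are i.i.d., and by Jensen's inequality $\tilde z_j$ is sub-Gaussian with an absolute constant. Apply Bernstein's inequality for sub-exponential variables, with deviation $\psi m$, to the two sums of squares. Except with probability $2e^{-c\psi^2m}$,
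\[
\|\tilde\z\|\le(\sqrt\gamma+C\sqrt\psi)\sqrt m,\qquad\|(\z-\tilde\z)_J\|\le C\sqrt{\psi m}.
\]
Given $\mathcal H$, the coordinates of $(\z-\tilde\z)_{J^c}$ are independent and centered, and each has range at most $2/(\sigma\sqrt\psi)$. By Hoeffding's inequality and the net,
\[
\|P_{U_T}(\z-\tilde\z)_{J^c}\|\le2\sqrt{\psi m}
\]
except with probability $5^Te^{-\sigma^2\psi^2m/2}$.

Inserting these three bounds in \eqref{eq:lam} gives $\sum_t\hat\lambda_t(\bb)^2\le(\sqrt\gamma+C\sqrt\psi)^2m$. By \eqref{eq:gamma}, we can choose $\delta_1$ so small that $C\sqrt\psi\le\epsilon\sqrt\gamma/5$. For large $n$, the sum is then at most
\[
(1+\epsilon/5)^2(1-\epsilon)\,2r_*k\log n\le(1-0.56\epsilon)\,2r_*k\log n\le\Phi-1.
\]
Finally, \eqref{eq:gamma} shows that $\psi^2m$ is at least a constant times $K\log n$. This gives the stated probability. \hfill$\square$

\subsection{The first exit from the admissible set}
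List the scalars in the order $b_1^*,\lambda_1^*,b_2^*,\lambda_2^*,\dots$. The factor $\Lambda_i$ in \eqref{eq:dom} involves only the first $i$ of them, and scalar number $i+1$ is $\mathcal F_i$-measurable. For $0\le i<2T$, let $\mathcal E_i\in\mathcal F_i$ be the event that the first $i$ scalars, padded with zeros, satisfy the two admissibility constraints, while the first $i+1$ do not. Since $\|P_{V_T}\bth\|^2=\|\bb^*\|^2$,
\begin{equation}\label{eq:cover}
\big\{\|P_{V_T}\bth\|^2>\psi\big\}\subset\bigcup_{i<2T}\mathcal E_i.
\end{equation}

\textbf{A regularity event.}
Fix $i$, and let $\bu_1,\dots,\bu_{t'}$ be the queries to $\B^T$ answered among the first $i$ responses. Let $\M$ be the matrix with rows $P_E\B^T\bu_j$, $j\le t'$. Let $\mathcal G_i\in\mathcal F_i$ be the event that
\begin{itemize}
\item $\z$ and each of the first $i$ responses have norm at most $3\sqrt n$;
\item $\|\be\|\le1/n$;
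\item $\det(\M\M^T)\ge1$, where an empty determinant equals one.
\end{itemize}
Under $\P_\nu$ we have $e_j=\nu\ip{\bu_j}{\bm\xi}$. The first two conditions therefore hold if $\|\B\|_{op}$, $\|\z\|$ and $\|\bm\xi\|$ are at most $3\sqrt n$. This fails with probability at most $3e^{-n/2}$.

For the third condition, let $E_j$ be the subspace of $E$ orthogonal to $\bth$, to $\bv_1,\dots,\bv_j$, and to $\B^T\bu_1,\dots,\B^T\bu_{j-1}$. Its dimension is at least $k-2-2T\ge k/2$. The factor \eqref{eq:left} depends on the response to $\bu_j$ only through its component along $P_{V_j}^\perp\bth$, and $E_j\subset V_j^\perp$ is orthogonal to that vector. So, under $\P_\nu$ and given the past, $P_{E_j}\B^T\bu_j$ is standard Gaussian on $E_j$. Its norm is below one with probability at most $(2e/k)^{k/4}$.

This norm is a lower bound for the distance from row $j$ of $\M$ to the span of the earlier rows, and $\det(\M\M^T)$ is the product of the squares of these distances. Since $k\log n=o(n)$, we obtain
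\begin{equation}\label{eq:G}
\P_\nu[\mathcal G_i^c]\le3e^{-n/2}+T(2e/k)^{k/4}\le n^{-\kappa k/5}.
\end{equation}

\textbf{Rounding.}
Let $\mathcal A$ be the set of admissible pairs with entries in $n^{-5}\mathbb Z$. Then $|\mathcal A|\le n^{12T}$. On $\mathcal E_i$, round the first $i$ scalars towards zero to this grid and pad with zeros. This gives a pair $(\bla,\bb)\in\mathcal A$.

Fix data in $\mathcal G_i$, and let the free parameters vary in the convex set $\{\|\bla\|^2\le n,\ \|\bb\|^2\le1/2,\ \|\bm\vartheta\|\le1\}$. There $s_t^2\in[1/2,1]$, and each $\br_t$ determined by the first $i$ responses is $3n$-Lipschitz with norm at most $6n$. The logarithm of each factor of $\Lambda_i$ is therefore $\O(n^2)$-Lipschitz, and so is each $\hat\lambda_t^2$ determined by these responses. Sums of at most $2T$ such terms are $\O(n^3)$-Lipschitz.

Rounding the scalars and replacing $\bth$ by $\bar\bth$ moves the parameters by at most $n^{-4}$, so it changes these sums by $\O(1/n)$. Also $\sum_{j\le t'}\lambda_j^*e_j\le\sqrt\Phi/n=o(1)$ on $\mathcal E_i\cap\mathcal G_i$. On this event, \eqref{eq:dom} gives
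\[
L_i\le2\cdot3^T\phi_\nu(\be)\,\Lambda_i(\bla,\bb,\bar\bth),
\]
and the exit at scalar $i+1$ implies the event
\[
\mathcal B_i(\bb)=\begin{cases}\big\{\|P_{V_t}\bar\bth\|^2>\psi/2\big\}&\text{if that scalar is }b_t^*,\\[2pt]
\big\{\sum_{j\le t}\hat\lambda_j(\bb)^2>\Phi-1\big\}&\text{if that scalar is }\lambda_t^*.\end{cases}
\]
Summing over the possible values of the rounded pair,
\begin{equation}\label{eq:sum}
\P_\nu[\mathcal E_i\cap\mathcal G_i]\le2\cdot3^T\sum_{(\bla,\bb)\in\mathcal A}\E_\varnothing\Big[\phi_\nu(\be)\,\mathbf 1\{\det(\M\M^T)\ge1\}\,\Lambda_i(\bla,\bb,\bar\bth)\,\mathbf 1_{\mathcal B_i(\bb)}\Big].
\end{equation}

\textbf{Integrating out the perturbation.}
This step removes the dependence on $\nu$. Under $\P_\varnothing$, condition on $(\cS_0,\ba,\z,\B)$. This fixes all queries and responses, and every factor inside the expectation in \eqref{eq:sum} except $\phi_\nu(\be)$. The vector $\bom$ is still uniform on the unit sphere of $E$, and $\be$ equals a fixed vector minus $\varsigma\M\bom$.

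Let $N=\dim E=k-2$. The projection of $\bom$ onto $t'\le N-2$ orthonormal directions has density
\[
\frac{\Gamma(N/2)}{\pi^{t'/2}\,\Gamma((N-t')/2)}\,(1-\|\x\|^2)^{(N-t'-2)/2}\le k^{t'/2}
\]
on the unit ball, where $\Gamma$ is the gamma function. If $\det(\M\M^T)\ge1$, the density of $\be$ is therefore at most $\varsigma^{-t'}k^{t'/2}\le n^{6T}$. Since $\phi_\nu$ integrates to one, the conditional expectation of $\phi_\nu(\be)$ is at most $n^{6T}$ as well. For $t'=0$ this factor is simply one.

The event $\mathcal B_i(\bb)$ is determined by $(\cS_0,\ba,\z)$ and the first $i$ responses. Hence \eqref{eq:Qdensity} and Lemma~\ref{lem:Q} give, for large $n$,
\[
\P_\nu[\mathcal E_i\cap\mathcal G_i]\le2\cdot3^Tn^{6T}\sum_{(\bla,\bb)\in\mathcal A}\Q_{\bla,\bb}[\mathcal B_i(\bb)]\le n^{19T-c_2K}.
\]
Combining this with \eqref{eq:cover} and \eqref{eq:G},
\[
\P_\nu\big[\|P_{V_T}\bth\|^2>\psi\big]\le2T\big(n^{19T-c_2K}+n^{-\kappa k/5}\big).
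\]
Take $c_1=\min\{c_2/40,\kappa/10\}$. Since $T\le c_1K$, $K\le k$ and $K\to\infty$, the right-hand side is at most $n^{-c_1K}$ for large $n$, uniformly in $\nu$. This proves Lemma~\ref{lem:key}. \hfill$\square$

\end{document}
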